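\documentclass[runningheads,a4paper,11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\begin{document}

\title{Manipulation of Scoring Rules with Top-truncated Ballots and Small Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Top-truncated Ballots and Small Weights}
\institute{}
\maketitle

\begin{abstract}
Menon and Larson determined which three-candidate scoring rules are hard to manipulate with weighted top-truncated ballots. Their hardness results depend on very large weights. We ask what remains when the weights are written in unary and the number of candidates is unbounded, and we answer this for every polynomial-time computable pure scoring rule. Under the average scheme, constructive coalitional manipulation is NP-complete except for plurality and the trivial rule. Under the round-down scheme there is a trichotomy. The problem is in P for rules with at most two distinct scores and for $\langle\rho,1,\dots,1,0\rangle$ with $1<\rho\le 3/2$. For $3/2<\rho<2$ it is solvable in quasi-polynomial time and, under the Exponential Time Hypothesis, is neither in P nor NP-complete. For all remaining rules it is NP-complete. We then remove the weights altogether for rules with boundedly many distinct scores. For these, unweighted manipulation under the average scheme is NP-complete whenever $m^{\Omega(1)}$ of the $m$ positions score more than the last. This includes veto, which is easy with complete ballots. All results are in the non-unique winner model.
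\end{abstract}

\section{Introduction}
A group of agents that decides by voting must expect some of its members to vote strategically. Since the work of Bartholdi, Tovey and Trick \cite{btt}, computational hardness has been studied as an obstacle to such behaviour. Many of the hardness results concern weighted voters and a fixed number of candidates \cite{csl,hh}. For scoring rules, these problems can be solved by dynamic programming in time polynomial in the total weight. The obstacle therefore disappears when the weights are moderate, as they are when they count the seats of a party or the members of a delegation.

In this paper we study small weights in elections where voters may rank only their top few candidates. A scoring rule can evaluate such a ballot in several ways. Rounding up always makes manipulation easy \cite{ml}, so we consider the other two standard schemes, rounding down and averaging.

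Narodytska and Walsh \cite{nw} proved that Borda is hard to manipulate under both schemes, with or without weights. The work closest to ours is that of Menon and Larson \cite{ml} (see also \cite{mlj}), who classified all three-candidate scoring rules with weights in binary. Among the non-constant rules, manipulation is NP-complete under rounding down except for plurality and veto, and under averaging except for plurality. Fitzsimmons and Hemaspaandra \cite{fh,fh2} and Menon and Larson \cite{mlsp} studied ties and single-peaked electorates. For complete ballots, Hemaspaandra and Hemaspaandra \cite{hh} classified all scoring vectors with binary weights, and hardness with unary weights is known for rules such as veto (see \cite{bre}). Hemaspaandra and Schnoor \cite{hs} showed that unweighted manipulation with complete ballots is in P whenever the number of distinct scores is bounded.

We strengthen the classification of \cite{ml} in two ways. First, Theorem~\ref{main} covers every pure scoring rule and needs only unary weights for its hardness results. The number of candidates is unbounded, as it must be for such results. The classification changes in the process. Under rounding down, the rules
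\[
\langle 6,4,\dots,4,0\rangle,\qquad \langle 7,4,\dots,4,0\rangle,\qquad \langle 8,4,\dots,4,0\rangle
\]
are all NP-complete to manipulate with binary weights. With unary weights the first is in P and the third is NP-complete, while the second lies strictly in between if the Exponential Time Hypothesis holds.

Second, Theorem~\ref{unwhard} shows that under averaging no weights are needed at all for rules with boundedly many distinct scores and polynomially many scores above the lowest. By \cite{hs}, truncation thus raises the complexity of these rules from P to NP-complete. The increases in manipulation complexity found in \cite{nw,fh,mlsp} were for restricted classes of elections; ours holds for veto on the unrestricted domain. The three longest proofs are in the appendix.

\section{Preliminaries}
An election has $m\ge3$ candidates and a list of voters with positive integer weights. A \emph{ballot of length $k$}, where $1\le k\le m-1$, ranks $k$ of the candidates and leaves the others unranked. A ballot of length $m-1$ is \emph{complete}.

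\subsection{Voting Protocols}
A \emph{scoring rule} $X$ specifies for each $m$ a rational vector $\langle\alpha_1,\dots,\alpha_m\rangle$ with $\alpha_1\ge\dots\ge\alpha_m$. Throughout, this vector is assumed computable in time polynomial in $m$. The rule is \emph{pure} if each vector arises from the next by deleting one entry \cite{bd}. A ballot of length $k$ is evaluated by one of two schemes.
\begin{enumerate}
\item \textbf{Round down ($X_\downarrow$).} The $i$th ranked candidate gets $\alpha_{m-k+i-1}$, and each unranked candidate gets $\alpha_m$.
\item \textbf{Average ($X_{av}$).} The $i$th ranked candidate gets $\alpha_i$, and each unranked candidate gets the mean of $\alpha_{k+1},\dots,\alpha_m$.
\end{enumerate}
The candidates with the largest weighted total win. An increasing affine map of the vector does not change the winners, and we call vectors related in this way \emph{isomorphic}. For a fixed rational $\rho>1$, we write $E^\rho$ for the rule $\langle\rho,1,\dots,1,0\rangle$.

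\subsection{Manipulation}
\begin{definition}[CWCM]
An instance of Constructive Weighted Coalitional Manipulation lists the candidates, the weighted ballots of the non-manipulators, the weights of the manipulators, and a candidate $p$. The question is whether the manipulators have ballots that make $p$ one of the winners. In \emph{unary CWCM} all weights are written in unary. In \emph{unweighted manipulation} they all equal $1$.
\end{definition}

All three problems are in NP. We write $N$ for the input length and $W$ for the total weight of the manipulators. The candidates other than $p$ are \emph{rivals}. The \emph{lead} $D_c$ of a rival $c$ is its score from the non-manipulators minus that of $p$. Exchanging $p$ with the first candidate on a ballot never harms $p$, so we assume that all manipulators rank $p$ first. We set up leads with the standard device of cyclic shifts.

\begin{lemma}\label{transfer}
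\textup{(i)} Suppose that some ballot gives $x$ to one candidate and $y$ to another. For any candidates $c\ne c'$ there are $m$ ballots of weight $1$ that give everybody the same total, except that $c$ gets $x-y$ more and $c'$ gets $x-y$ less.

\textup{(ii)} Given, for each rival $c$, a number $D_c$ written out as a sum of differences $\alpha_i-\alpha_j$, one can construct in polynomial time complete ballots of weight $1$ that produce the leads $mD_c$.
\end{lemma}
\begin{proof}
For (i), take a ballot giving $y$ to $c$ and $x$ to $c'$, together with its images under the powers of a cyclic permutation of the candidates. These $m$ ballots give everybody the same total. Now exchange $c$ and $c'$ in the original ballot. For (ii), use (i) to transfer $D_c$ to $c$ from each other candidate. This adds $mD_c$ to the lead of $c$ and changes no other lead. \qed
\end{proof}

Multiplying all leads and all manipulator weights by $m$ preserves the answer, so we ignore the factor $m$ when we use (ii).

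\subsection{Computational Complexity}
We reduce from the following problems.

\begin{definition}[3-Partition]
Given positive integers $x_1,\dots,x_{3k}$ in unary with sum $kB$, can they be divided into $k$ triples, each of sum $B$?
\end{definition}
This is NP-complete when $B/4<x_v<B/2$ for all $v$ \cite{gj}, in which case every subset of sum $B$ is a triple. It is also NP-complete when the $x_v$ are required to be distinct \cite{hww}. We use the first version unless we say otherwise.

\begin{definition}[Precolouring Extension]
Given a simple cubic bipartite graph and a proper colouring of some of its edges with colours $1,2,3$, does the colouring extend to a proper $3$-colouring of all edges?
\end{definition}
Fiala \cite{fiala} proved this NP-complete. Finally, the Exponential Time Hypothesis (ETH) implies that 3-SAT with $q$ clauses cannot be decided in time $2^{o(q)}$ \cite{ipz}.

\section{Constructive Manipulation with Small Weights}
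This section establishes the following classification.

\begin{theorem}\label{main}
Let $X$ be a pure scoring rule.
\begin{enumerate}
\item For $X_{av}$, CWCM is in P if $\alpha_2=\alpha_m$ for all $m$. Otherwise unary CWCM is NP-complete.
\item For $X_\downarrow$, the following holds.
\begin{enumerate}
\item If every vector has at most two distinct entries, CWCM is in P.
\item If $X$ is isomorphic to $E^\rho$ for all large $m$, with $1<\rho\le3/2$, unary CWCM is in P.
\item If $X$ is isomorphic to $E^\rho$ for all large $m$, with $3/2<\rho<2$, unary CWCM is solvable in time $N^{O(\log N)}$. Under ETH it is not solvable in time $N^{o(\log N/(\log\log N)^4)}$.
\item In every other case unary CWCM is NP-complete.
\end{enumerate}
\end{enumerate}
\end{theorem}

Purity is used only in Section~\ref{assemble}, to see that our cases are exhaustive.

\subsection{Scoring Rules with $\alpha_2>\alpha_{m-1}$}
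We begin with a problem about permutations of an arbitrary vector.

\begin{definition}[Exact Assignment]
Let $b=(b_1,\dots,b_L)$ be a non-decreasing rational vector. An instance on $b$ consists of voters with unary weights of total $W$, and $L$ rivals with targets $t_c$. Each target is given as a sum of $W$ entries of $b$, with repetitions allowed, and $\sum_ct_c=W\sum_ib_i$. In a solution, each voter distributes the entries of $b$ among the rivals, one to each, so that every rival $c$ has weighted total $t_c$.
\end{definition}

\begin{lemma}\label{exact}
There is a polynomial $Q$ with the following property. Given a 3-CNF formula $\varphi$ and any non-constant, non-decreasing rational vector $b$ of length at least $Q(|\varphi|)$, one can construct in polynomial time an Exact Assignment instance on $b$ that has a solution if and only if $\varphi$ is satisfiable.
\end{lemma}

The entries of $b$ may be exponentially large, or may satisfy many additive relations, while the weights must stay small. The proof in the appendix uses six voters to isolate a set of positions among which no unwanted relation holds, unless some entry is repeated often enough for a direct reduction.

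To pass to truncated ballots we add a rival who must be given the lowest score by everybody. Narodytska and Walsh \cite[Proposition 2]{nw} used this idea for Borda.

\begin{theorem}\label{generic}
Let $X$ be a scoring rule with $\alpha_2>\alpha_{m-1}$ for all large $m$. Then unary CWCM is NP-complete for $X_{av}$. If in addition the vectors have at least three distinct entries for all large $m$, it is NP-complete for $X_\downarrow$.
\end{theorem}
\begin{proof}
For $X_{av}$ let $b=(\alpha_{m-1},\dots,\alpha_2)$. For $X_\downarrow$ let $j$ be the multiplicity of $\alpha_1$, and let $b$ consist of $j-1$ copies of $\alpha_m$ followed by $\alpha_{m-1},\dots,\alpha_{j+1}$. In both cases $b$ has length $m-2$ and is non-constant. (For $X_\downarrow$ with $j\ge2$, it contains $\alpha_m$ and $\alpha_{j+1}>\alpha_m$.) Choose $m$ polynomially large and apply Lemma~\ref{exact}. Using Lemma~\ref{transfer}, give each of the $m-2$ rivals the lead $W\alpha_1-t_c$, and give one further rival $g$ the lead $W(\alpha_1-\alpha_m)$.

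A manipulator can give $\alpha_1$ to $p$, $\alpha_m$ to $g$, and any permutation of $b$ to the others. The ballot is complete for $X_{av}$ and has length $m-j$ for $X_\downarrow$. So a solution of the assignment instance makes $p$ a winner.

Conversely, suppose $p$ wins. Then every manipulator gives $\alpha_1$ to $p$ and $\alpha_m$ to $g$. Under averaging this forces all averaged entries to equal $\alpha_m$, so the other rivals get a permutation of $b$. Under rounding down the ballot has length at least $m-j$, so they get a permutation of $b$ in which some copies of $\alpha_m$ may have been raised to $\alpha_1$. Each such rival $c$ gets at most $t_c$ in total, and $\sum_ct_c=W\sum_ib_i$. Hence nothing was raised and every target is met exactly. \qed
\end{proof}

\subsection{The Rules $\langle\rho,1,\dots,1,0\rangle$}
We now consider $E^\rho_\downarrow$. Put $\gamma=2-\rho<1$. A complete ballot gains $\rho$ for $p$ against the last rival, whom it \emph{vetoes}, and $\rho-1$ against the others. Any shorter ballot gains at most $1$ against each rival, and the \emph{short} ballot $(p)$ gains exactly $1$. So we may assume that each manipulator vetoes a rival or votes short. If $y_c$ is the weight vetoing $c$ and $Z$ is the weight voting short, then $p$ wins if and only if
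\begin{equation}\label{cover}
y_c+\gamma Z\ge t_c\quad\text{for every rival }c,\qquad\text{where } t_c=D_c-(\rho-1)W .
\end{equation}
We call $t_c$ the \emph{demand} of $c$. Since $D_c=t_c(\alpha_2-\alpha_m)+W(\alpha_1-\alpha_2)$, Lemma~\ref{transfer} produces any integer demands between $0$ and $W$ in time polynomial in $m$ and $W$.

\begin{theorem}\label{large}
For $\rho\ge2$, unary CWCM for $E^\rho_\downarrow$ is NP-complete.
\end{theorem}
\begin{proof}
Given a 3-Partition instance, take manipulators of weights $x_v$ and $k$ rivals of demand $B$. A partition satisfies \eqref{cover} with $Z=0$. Conversely, as $\gamma\le0$, \eqref{cover} gives $y_c\ge B$ for all $c$, and hence $y_c=B$. \qed
\end{proof}

For small $\rho$, it turns out that the rivals do not really compete for manipulators.

\begin{theorem}\label{small}
For $1<\rho\le3/2$, unary CWCM for $E^\rho_\downarrow$ is in P.
\end{theorem}
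\begin{proof}
We claim that $p$ can win if there are sets $T_c$ of manipulators, \emph{not necessarily disjoint}, whose weights $y_c$ satisfy
\[
y_c+\gamma\Bigl(W-\sum_{c'}y_{c'}\Bigr)\ge t_c\qquad\text{for every }c .
\]
A manipulator of weight $w$ who lies in $j$ of the sets contributes $\gamma(1-j)w$ to the left side, plus $w$ if it lies in $T_c$. For $j=0$ this is the contribution of a short ballot to \eqref{cover}, and for $j=1$ it is that of a veto. For $j\ge2$ it is at most $(1-\gamma)w\le\gamma w$, because $\gamma\ge1/2$, so a short ballot does at least as well. This proves the claim.

Compute all subset sums of the weights by dynamic programming. For each $Y\in\{0,\dots,W\}$, let $y_c(Y)$ be the least subset sum that is at least $t_c-\gamma(W-Y)$. Accept if, for some $Y$, all these numbers exist and $\sum_cy_c(Y)\le Y$. Acceptance is correct by the claim. Conversely, a successful manipulation leads to acceptance at $Y=W-Z$. \qed
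\end{proof}

\begin{theorem}\label{quasi}
For $1<\rho<2$, unary CWCM for $E^\rho_\downarrow$ is solvable in time $N^{O(\log N)}$.
\end{theorem}
\begin{proof}
Take a successful manipulation with $Z$ as large as possible. Let $y_1\ge\dots\ge y_k>0$ be the non-zero veto weights, and let $Y_j=y_j+\dots+y_k$. Suppose that $y_j\le\gamma Y_j$ for some $j$. If all who veto rivals $j,\dots,k$ vote short instead, each left side of \eqref{cover} gains $\gamma Y_j$ and loses at most $y_j$. This contradicts the choice of $Z$. Hence $Y_{j+1}<(1-\gamma)Y_j$ for all $j<k$, and so $k=O(\log N)$. Try every set of at most this many rivals, and compute by dynamic programming the at most $(W+1)^k$ achievable vectors of veto weights on it. \qed
\end{proof}

For $\rho>3/2$ this algorithm is close to optimal.

\begin{theorem}\label{lower}
Let $3/2<\rho<2$. Under ETH, unary CWCM for $E^\rho_\downarrow$ is not solvable in time $N^{o(\log N/(\log\log N)^4)}$.
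\end{theorem}

The proof, in the appendix, lets each order of magnitude of the weights be shared by just two rivals. Since $2\gamma<1$, short ballots cannot then make up for the vetoes they replace. By Theorems~\ref{quasi} and~\ref{lower}, ETH implies that the problem is neither NP-complete nor in P.

\subsection{Completing the Classification}\label{assemble}
\begin{proof}[of Theorem~\ref{main}]
For a pure rule, each of the properties $\alpha_2>\alpha_m$, $\alpha_2>\alpha_{m-1}$, and having at least three distinct entries passes from one vector to the next.

Consider $X_{av}$. If always $\alpha_2=\alpha_m$, the ballot $(p)$ gives $\alpha_1$ to $p$ and $\alpha_m$ to all rivals, so it is optimal. If $\alpha_2>\alpha_{m-1}$ for some $m$, Theorem~\ref{generic} applies. Otherwise every vector has at most three distinct entries, and $\alpha_{m-1}>\alpha_m$ for all large $m$. Theorem~\ref{unwhard} below then gives hardness even without weights.

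Consider $X_\downarrow$. With at most two distinct entries, the shortest ballot giving $\alpha_1$ to $p$ gives $\alpha_m$ to all rivals, so it is optimal. Suppose instead that some vector has three or more distinct entries. If $\alpha_2>\alpha_{m-1}$ for some $m$, Theorem~\ref{generic} applies. Otherwise all long vectors are isomorphic to some $E^\rho$. By purity $\rho$ does not depend on $m$, and each shorter vector either has the same form or has at most two distinct entries. Theorems~\ref{large}--\ref{lower} complete the proof. \qed
\end{proof}

\begin{corollary}\label{binary}
Let $X$ be pure. With binary weights, CWCM is NP-complete for $X_{av}$ if $\alpha_2>\alpha_m$ for some $m$, and for $X_\downarrow$ if some vector has at least three distinct entries. Otherwise it is in P.
\end{corollary}
\begin{proof}
Only cases 2(b) and 2(c) remain. CWCM for $E^\rho_\downarrow$ with three candidates is NP-complete \cite{ml}. To reach a number of candidates at which $X$ is isomorphic to $E^\rho$, add rivals of demand $0$. As $\gamma>0$, they always satisfy \eqref{cover}, and vetoing them is no better than voting short. Lemma~\ref{transfer} produces the leads, with repeated ballots merged into weighted ones. \qed
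\end{proof}

\section{Constructive Manipulation without Weights}
In this section $X$ is a scoring rule, not necessarily pure, whose vectors have at most $r$ distinct entries for some constant $r$. Let $d(m)$ be the number of entries larger than $\alpha_m$. The upper bounds adapt the dynamic programming and matching argument of Hemaspaandra and Schnoor \cite{hs}.

\begin{theorem}\label{unweasy}
If $X$ has boundedly many distinct entries, unweighted manipulation is in P for $X_\downarrow$ and is solvable in time $N^{O(d(m)+1)}$ for $X_{av}$.
\end{theorem}
\begin{proof}
We first bound the number $T$ of ballot lengths needed. Under rounding down, if the second candidate on a ballot gets the same score as $p$, deleting it does not raise its score and changes no other score. So for each score of $p$ only the shortest length is needed, and $T\le r$. Under averaging, ballots of length at least $d(m)$ score like complete ones, so $T\le d(m)+1$.

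Try all choices of the number $n_k$ of manipulators using each length $k$. This fixes the score of $p$. Let $\mu_{k,x}$ be the number of rivals who get $x$ from a ballot of length $k$; at most $r+1$ values $x$ occur for each $k$. We seek integers $n_{c,k,x}\ge0$ with $\sum_xn_{c,k,x}=n_k$ and $\sum_cn_{c,k,x}=n_k\mu_{k,x}$, such that no rival $c$ beats $p$ after getting $\sum_{k,x}x\,n_{c,k,x}$. A dynamic program over the rivals decides this with at most $T(r+1)$ counters, each at most $N^2$.

A successful manipulation yields such numbers. Conversely, fix $k$ and join $c$ to $x$ by $n_{c,k,x}$ edges. Split each vertex $x$ into $\mu_{k,x}$ vertices of degree $n_k$. The resulting regular bipartite multigraph decomposes into $n_k$ perfect matchings by K\H{o}nig's theorem, and these are the ballots. \qed
\end{proof}

\begin{theorem}\label{unwhard}
Suppose that $X$ has boundedly many distinct entries and that, for some $\varepsilon>0$, $d(m)\ge m^\varepsilon$ for all large $m$. Then unweighted manipulation is NP-complete for $X_{av}$.
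\end{theorem}

The idea is that ballot lengths can act as weights. Under veto, leaving $j$ rivals unranked costs each of them $1/j$, and $1/j$ is almost linear in $j$ over a short range. The proof in the appendix forces each manipulator to use a prescribed length. The non-manipulators in this reduction also cast truncated ballots.

\begin{corollary}
Fix $k\ge1$. Under the average scheme, unweighted manipulation is in P for $k$-approval and is NP-complete for $k$-veto.
\end{corollary}

\section{Conclusion and Future Work}
We have classified constructive manipulation with top-truncated ballots and unary weights for all pure scoring rules. Table~\ref{summary} compares the result with the case of binary weights. Under averaging, the size of the weights never matters to the classification. Under rounding down, it matters for exactly one family of rules.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
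\hline
\textbf{Scheme} & \textbf{Pure rule (for large $m$)} & \textbf{Binary} & \textbf{Unary}\\ \hline
Average & $\alpha_2=\alpha_m$ & P & P\\
 & all others & NP-c & NP-c\\ \hline
Round down & at most two distinct entries & P & P\\
 & $E^\rho$, $1<\rho\le3/2$ & NP-c & P\\
 & $E^\rho$, $3/2<\rho<2$ & NP-c & $N^{O(\log N)}$; not in P under ETH\\
 & all others & NP-c & NP-c\\ \hline
\end{tabular}
\medskip
\caption{Complexity of CWCM with an unbounded number of candidates.}\label{summary}
\end{table}

Our results without weights are not a full classification. They do not cover rules with unboundedly many distinct scores. Also, if $d(m)$ is unbounded but $m^{o(1)}$, Theorem~\ref{unweasy} excludes NP-hardness under ETH, but we do not know whether the problem is in P. Other questions are whether Theorem~\ref{main} holds in the unique winner model, and whether the $\log\log N$ factors in Theorem~\ref{lower} can be removed.

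\appendix
\section*{Appendix: Proofs}

\subsubsection{Proof of Lemma~\ref{exact}.}
It suffices to construct the instance on a block of consecutive entries of $b$. Indeed, we can then add the missing entries one at a time, each being a minimum or a maximum of the enlarged block. With each we add a rival whose target is $W$ times that entry. This rival must get that value from every voter, so solvability is unchanged.

Reduce $\varphi$ both to a 3-Partition instance with $k_0\ge2$ triples and to a Precolouring Extension instance whose graph has sides $R$ and $U$, each of size $k$.

\paragraph{A repeated value.}
Suppose that some value $x$ occurs at least $k_0$ times. As $b$ is non-constant, it has a block consisting of $k_0-1$ copies of $x$ and one entry $y\ne x$. Take the numbers of the 3-Partition instance as weights, and give all $k_0$ rivals the target $(W-B)x+By$. A rival meets its target exactly when the voters giving it $y$ have weight $B$. This is the usual reduction for veto.

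Otherwise, put $M=\lfloor L/2\rfloor$ and call the last $M$ positions \emph{upper}. They carry at least $M/k_0$ distinct values. We choose $Q$ so that this exceeds $6(4k)^5$, and use the graph.

\paragraph{Preparing the graph.}
Detach each precoloured edge from its end in $U$ and attach it to a new vertex of degree one. Let $U^*$ consist of $U$ and the new vertices, so $|U^*|\le4k$. For $j=1,2,3$, let $U_j$ consist of the new vertices whose edge has colour $j$ and the vertices of $U$ that lost no edge of colour $j$. Then $|U_j|=k$, and each $u\in U^*$ lies in exactly $\deg u$ of these sets. The precolouring extends if and only if
\begin{quote}
$(*)$\quad there are bijections $\pi_j:R\to U_j$, $j=1,2,3$, such that for every $c\in R$ the vertices $\pi_1(c),\pi_2(c),\pi_3(c)$ are the three neighbours of $c$.
\end{quote}
Here $\pi_j(c)$ is the other end of the edge of colour $j$ at $c$.

\paragraph{Choosing positions.}
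Assign to the vertices $u\in U^*$ upper positions with distinct values $z_u$, such that a sum of three of these values, with repetitions allowed, determines its multiset of terms. The usual greedy construction of Sidon sets achieves this. A new value $z$ is unsuitable only if $iz$ plus $3-i$ earlier values equals $i'z$ plus $3-i'$ earlier values, for some $3\ge i>i'\ge0$. This excludes at most $6(4k)^5$ values.

Put $F=M-k$. Our block consists of the upper positions and the $F$ positions just below them, whose values we denote by $\ell_1\le\dots\le\ell_F$. For each $j$, let $o_{j,1},\dots,o_{j,F}$ be the values at the upper positions not assigned to vertices of $U_j$.

\paragraph{The instance.}
There are six voters $1,2,3,1',2',3'$. Voter $j$ has weight $K^3+K^{j-1}$ and voter $j'$ has weight $K^3-K^{j-1}$. A rival who gets $x_j$ from voter $j$ and $x'_j$ from voter $j'$ has total
\begin{equation}\label{poly}
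K^3\sum_{j=1}^3(x_j+x_j')+\sum_{j=1}^3K^{j-1}(x_j-x'_j).
\end{equation}
There are at most $L^6$ such polynomials in $K$, and two distinct ones agree at no more than three points. By trial we find an integer $2\le K\le3L^{12}+2$ at which distinct polynomials have distinct values. The total of a rival then determines each difference $x_j-x'_j$ and both sums $\sum_jx_j$ and $\sum_jx_j'$.

The $k+2F=M+F$ rivals are the vertices of $R$ and fillers $f_i,f'_i$ for $1\le i\le F$. Their targets are the values of \eqref{poly} at the following tuples:
\[
f_i:\ x_j=\ell_i,\ x'_j=o_{j,i};\qquad
f_i':\ x_j=o_{j,i},\ x'_j=\ell_i;\qquad
c\in R:\ x_j=x'_j=z_{u_j},
\]
where $u_1,u_2,u_3$ are the neighbours of $c$. Their order does not affect the target. The targets of $R$ add up to $2K^3\sum_j\sum_{u\in U_j}z_u$, and those of the fillers add up to $2K^3\sum_j\sum_i(\ell_i+o_{j,i})$. So all targets together add up to $W=6K^3$ times the sum of the block, as required.

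Suppose $(*)$ holds. Give the fillers their tuples, and let voters $j$ and $j'$ give $z_{\pi_j(c)}$ to each $c\in R$. This is a solution.

Conversely, take any solution. We show by induction that $f_i$ gets $\ell_i$ from each of the voters $1,2,3$. Once $f_1,\dots,f_{i-1}$ are served, these voters have only values at least $\ell_i$ left, and the three values they give to $f_i$ add up to $3\ell_i$. This proves the assertion. The differences now force voter $j'$ to give $o_{j,i}$ to $f_i$. Symmetrically, each $f'_i$ gets its tuple. The values that voter $j$ has left for $R$ are therefore exactly the $z_u$ with $u\in U_j$, which defines a bijection $\pi_j$. For $c\in R$ we have $\sum_jz_{\pi_j(c)}=z_{u_1}+z_{u_2}+z_{u_3}$, and the choice of the values $z_u$ gives $(*)$. \qed

\subsubsection{Proof of Theorem~\ref{lower}.}
Here $0<\gamma<1/2$. An \emph{exactly-one constraint} says that exactly one of two or three Boolean variables is true. A constraint on two variables expresses negation. A clause $x\vee y\vee z$ is expressed by constraints on $(\neg x,a,b)$, $(b,y,c)$ and $(c,d,\neg z)$, with new variables $a,b,c,d$. So under ETH, systems of $q$ such constraints cannot be decided in time $2^{o(q)}$. We reduce from these systems.

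\paragraph{Step 1: placing the system on a hypercube.}
This step follows the embedding approach to lower bounds \cite{marx}, with a greedy form of Valiant's two-phase routing \cite{valiant}. Let $h=\lceil\frac12\log_2q\rceil$, and call the points of $\{0,1\}^h$ \emph{sites}. Put at most $\lceil q/2^h\rceil$ constraints at each site, each with private copies of its variables. Link the copies of each variable in a chain of equalities. Each site holds at most $\Delta=6\lceil q/2^h\rceil=O(\sqrt q)$ endpoints of equalities.

Process the equalities in turn. For one with endpoints at sites $x,x'$, we choose a site $z$ and walk to it from both $x$ and $x'$, overwriting the coordinates in order. Thus after $i$ steps the walk from $x$ is at $(z_1,\dots,z_i,x_{i+1},\dots,x_h)$. Call a site \emph{$i$-full} if at least $4h\Delta$ earlier walks are there after $i$ steps.

Consider the $2^i$ sites that agree with $x$ in the last $h-i$ coordinates. A walk that is among them after $i$ steps also started among them. There are at most $2^i\Delta$ such walks, so at most a fraction $1/(4h)$ of these sites are $i$-full. For uniformly random $z$, the probability that one of the two new walks is at an $i$-full site after $i$ steps, for some $1\le i\le h$, is thus at most $1/2$. We find by trial a $z$ for which this does not happen.

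Put a new copy of the variable at each step of the two walks, and replace the equality by the chain through these copies. Finally, replace each equality within one site by two exactly-one constraints through a new variable there. The new system is satisfiable if and only if the old one is. Each site takes part in $O(h^2\sqrt q)$ constraints, and each constraint is either an exactly-one constraint within a site or an equality between adjacent sites.

\paragraph{Step 2: items and tests.}
Create two rivals $x^+,x^-$ for each site $x$. An \emph{item} has two rivals as its \emph{ends}, and an \emph{orientation} gives every item to one of its ends. A variable at $x$ becomes an item with ends $x^+,x^-$, and is true if the item goes to $x^+$.

Each constraint becomes a \emph{test}: a set of at most four items, together with the number of them that each of their ends must get. For an exactly-one constraint at $x$, the rival $x^+$ must get one of its items and $x^-$ the rest. For an equality between sites $x$ and $y$, add an item with ends $x^-,y^+$ and an item with ends $y^-,x^+$. With the two variable items they form a $4$-cycle, and each of the four rivals must get one item of the cycle. This can be achieved exactly when the two variables are equal. Hence the system is satisfiable if and only if some orientation passes all tests.

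Colour the tests greedily with colours $0,\dots,\chi-1$, where $\chi=O(h^2\sqrt q)$, so that tests involving a common rival have different colours. The \emph{label} of an item is the sum of $5^{i}$ over the colours $i$ of the tests containing it, and is less than $5^\chi$. For a rival $c$, let $g_c$ be the sum, over the tests involving $c$, of the prescribed number times $5^i$, where $i$ is the colour of the test. No carries occur in base $5$. So an orientation passes all tests if and only if the labels given to each $c$ add up to $g_c$. Also, $\sum_cg_c$ is the sum of all labels.

For each item add a twin with the same ends and label $0$. Group the items by their pair of ends, and number the groups $1,\dots,J$, where $J=O(h2^h)$. Let group $j$ have $2n_j$ items. By sending twins to opposite ends, every orientation of the original items extends to one in which each end of group $j$ gets $n_j$ of its items.

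\paragraph{Step 3: the election.}
Let $I=q^{O(1)}$ be the number of items, and put
\[
\eta=(1-2\gamma)/2,\qquad K=\lceil2I/\eta\rceil,\qquad u_j=5^\chi K^j .
\]
An item of group $j$ becomes a manipulator whose weight is its \emph{base} $u_j$ plus its label. The demand of $c$ is $t_c=g_c+\sum n_ju_j$, summed over the groups of which $c$ is an end. Thus $\sum_ct_c=W$. For each $j\ge1$, all the labels together with all the bases in groups below $j$ add up to at most $2Iu_{j-1}\le\eta u_j$.

If the system is satisfiable, take an orientation as in Step 2 and let each manipulator veto the end to which its item goes. Then $y_c=t_c$ for all $c$, so $p$ wins.

Conversely, suppose \eqref{cover} holds. Call group $j$ \emph{balanced} if exactly $n_j$ of its members veto each of its two ends. Suppose some group is unbalanced, and let $j$ be the last such group. Let $c$ be an end of it that is vetoed by the fewest members, say by $n_j-a$. Then $a\ge1$, and at most $2a$ members of the group vote short. All later groups are balanced, so
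\[
t_c-y_c\ge(a-\eta)u_j\qquad\text{and}\qquad Z\le(2a+\eta)u_j .
\]
Now \eqref{cover} gives $(1-2\gamma)a\le(1+\gamma)\eta<1-2\gamma$, a contradiction. So every group is balanced, the vetoes form an orientation, and $Z=0$. From $y_c\ge t_c$ and $\sum_ct_c=W$ we get $y_c=t_c$ for all $c$. The labels given to $c$ therefore add up to $g_c$, and the system is satisfiable.

Finally, $\log W=O(\chi+J\log K)=O(\sqrt q\log^2q)$. The unary instance can thus be written down in time $2^{O(\sqrt q\log^2q)}$. An algorithm with running time $N^{o(\log N/(\log\log N)^4)}$ would decide the system in time $2^{o(q)}$, contradicting ETH. \qed

\subsubsection{Proof of Theorem~\ref{unwhard}.}
Take a 3-Partition instance with distinct numbers $x_1,\dots,x_n$, where $n=3k$ and $\sum_vx_v=kB$. There will be $n$ manipulators. Put
\[
G=kB+k-1,\qquad P=40G^4(n+1)^r ,
\]
and choose a polynomially large $m$ with $d(m)>rP$. Write $b_1\le\dots\le b_{m-1}$ for $\alpha_m,\dots,\alpha_2$. Some value $\beta>b_1$ occurs at least $P$ times among these, so there is $z\ge1$ with $b_z<\beta=b_{z+1}=\dots=b_{z+P}$. Put $a_i=\beta-b_i$ for $i\le z+P$, and $A=a_1+\dots+a_z>0$. Let $\Lambda$ be the set of sums of at most $n$ of the $a_i$, with repetitions allowed. Then $|\Lambda|\le(n+1)^r$.

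\paragraph{Step 1: avoiding coincidences.}
Let $s_0=z+P/2$ and $\sigma=AG^2/s_0^3$. For $s\in[s_0,s_0+P/4]$ we have $s+G<z+P\le2s_0$. Consider, for integers $x$ and $y$, the at most $G^2$ functions
\[
f(s)=\frac A{s+x}\quad(1\le x\le G),\qquad f(s)=\frac A{s+x}-\frac A{s+y}\quad(1\le x<y\le G).
\]
Each has derivative at most $-A/(4s_0^3)$ on this interval. So for given $f$ and $\lambda$, the inequality $|f(s)-\lambda|\le\sigma$ holds for at most $8G^2+1\le9G^2$ integers $s$ in it. Since $9G^4(n+1)^r<P/4$, we can find by trial an integer $s$ in the interval with
\begin{equation}\label{avoid}
|f(s)-\lambda|>\sigma\qquad\text{for all these $f$ and all }\lambda\in\Lambda .
\end{equation}
Fix this $s$, and put $L=s+G$ and $\theta=A/s-A/(s+1)$. Since $s_0>4G^2$ and $L<2s_0$,
\begin{equation}\label{slack}
\sigma<A/L^2\le\theta .
\end{equation}
Let $u_v=A/(s+x_v)$. A direct calculation gives
\begin{equation}\label{linear}
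u_v=\theta(s+1-x_v)+e_v,\qquad e_v=\frac{Ax_v(x_v-1)}{s(s+1)(s+x_v)}\ge0,\qquad\sum_ve_v\le\sigma .
\end{equation}

\paragraph{Step 2: the election.}
There are $L$ \emph{active} rivals, each with a positive \emph{demand}:
\begin{itemize}
\item for each $v$, there are $x_v$ \emph{markers of type $v$}, with demand $u_v$;
\item there are $s-1$ \emph{common} rivals, with demand $\sum_vu_v$;
\item there are $k$ \emph{bins}, with demand $\theta(3s+3-B)$.
\end{itemize}
The other $m-1-L\ge1$ rivals are \emph{dummies}. We give each active rival a lead of $n(\alpha_1-\beta)$ plus its demand, by transferring this amount to it from one fixed dummy.

To see that this is possible, note that for $s\le j\le L$ a ballot with $j$ unranked candidates gives them $\beta-A/j$ and gives $\beta$ to its last ranked candidate. So Lemma~\ref{transfer}(i) transfers $A/j$ in either direction, and it also transfers $\alpha_1-\beta$. Each lead is an integer combination of these amounts with polynomially bounded coefficients. Hence polynomially many unweighted ballots suffice. The dummies have leads at most $0$, so they cannot beat $p$.

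Ranking all dummies directly after $p$ raises no active rival's score. Indeed, the ranked active rivals can only move down, and the unranked ones share a final segment of the vector that is no longer than before. So we assume that all manipulators do this.

Define the \emph{penalty} of an active rival on a ballot as $\beta$ minus its score. A ballot that leaves $j$ active rivals unranked, $1\le j\le L$, gives each of them the penalty $(a_1+\dots+a_j)/j$. This is non-increasing in $j$ and equals $A/j$ for $j\ge z$. The ranked active rivals get the penalties $a_{j+1},\dots,a_L$, which vanish if $j\ge z$. Each ballot hands out a total penalty of $A$. The candidate $p$ wins if and only if every active rival's total penalty is at least its demand.

\paragraph{Step 3: from a partition to a manipulation.}
Assign one triple to each bin. Let manipulator $v$ leave unranked the markers of type $v$, the common rivals, and the bin of $x_v$. These are $s+x_v$ rivals, so each gets the penalty $u_v$. The markers and common rivals meet their demands exactly, and the bins meet theirs by \eqref{linear}.

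\paragraph{Step 4: from a manipulation to a partition.}
By \eqref{linear}, the demands of the bins add up to $\sum_v(u_v-e_v)$. All demands therefore add up to $\sum_v(s+x_v)u_v-\sum_ve_v\ge nA-\sigma$. So in a successful manipulation no total penalty exceeds its demand by more than $\sigma$.

Consider a marker of type $v$. Its total penalty lies in $[u_v,u_v+\sigma]$, and by \eqref{slack}
\[
u_v+\sigma<\frac A{s+x_v-1}\le\frac As\le\frac{2A}L .
\]
So it is unranked on at most one ballot, and such a ballot leaves at least $s+x_v$ rivals unranked. The ballots that rank it contribute some $\lambda\in\Lambda$. If it were never unranked, we would have $|u_v-\lambda|\le\sigma$. If it were unranked on a ballot with $s+y>s+x_v$ unranked rivals, we would have $|u_v-A/(s+y)-\lambda|\le\sigma$. Both contradict \eqref{avoid}. Hence it is unranked on exactly one ballot, and that ballot leaves exactly $s+x_v$ rivals unranked.

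There are $n$ ballots and the $x_v$ are distinct. So we may number the ballots so that ballot $v$ leaves $s+x_v$ rivals unranked, among them all markers of type $v$ and no other markers. As $s\ge z$, ranked active rivals get no penalty. Every common rival must therefore be unranked on every ballot. It follows that each ballot leaves exactly one bin unranked, which partitions the ballots among the bins.

Let $V$ be the set of ballots belonging to some bin. By \eqref{linear}, the bound $\sigma<\theta$, and integrality,
\[
|V|(s+1)-\sum_{v\in V}x_v\ \ge\ 3(s+1)-B .
\]
Since $s+1>B$, this forces $|V|\ge3$. There are $3k$ ballots, so $|V|=3$ for every bin. The inequality now reads $\sum_{v\in V}x_v\le B$, and equality holds for every bin because $\sum_vx_v=kB$. This is the required partition. \qed

\end{document}
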